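# Projection Turns Momentum into an Exponent: Exact Rates for PadamP on Scale-Invariant Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

SGDP, AdamP and PadamP remove the radial part of each momentum update on scale-invariant weights. The existing analysis links this projection to a constant factor $\kappa=(1+\beta_1)/(1-\beta_1)$ in the growth of the weight norm, which does not explain the reported gains in test accuracy. We prove that this constant acts as an exponent. Consider training with label noise near a manifold of minimizers, with a small constant learning rate and no weight decay. The projected and unprojected methods follow the same curve toward the same minimizer, and we control both for all time. The distance to that minimizer is $\Theta(t^{-\alpha})$ for an explicit $\alpha$, whenever $\alpha<1/4$. Without projection, $\alpha$ depends on neither the learning rate nor the momentum. With projection, it is proportional to $\kappa$. For SGD with $\beta_1=0.9$, projection multiplies the exponent by exactly $19$. With larger momentum, a polynomial factor in the number of steps becomes logarithmic. The results cover every adaptivity power $p\in[0,1/2]$, with an increasing second-moment parameter when $p>0$.

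## 1 Introduction

Deep networks are mostly trained by stochastic gradient descent (SGD) with momentum or by its adaptive relatives. Adam [1] divides the momentum by the square root of a second-moment estimate. Padam [2] replaces the square root by a power $p\in[0,1/2]$. In networks with normalization layers, most weights are scale-invariant, and their norm sets the effective step size. Arora, Li and Lyu [3] showed that norm growth makes SGD approach stationarity even at a constant learning rate.

Heo et al. [4] observed that, for equal update lengths, momentum inflates the growth of the squared norm by the factor
$$\kappa=1+\frac{2\beta_1}{1-\beta_1}.$$
Their optimizers SGDP and AdamP avoid this by projecting each update onto the tangent space of the sphere. Without weight decay, the projection raised the ImageNet accuracy of ResNet-18 trained by SGD from $67.94\%$ to $70.21\%$. Li and Zhang [5] combined the projection with partial adaptivity to obtain PadamP, and reported faster training and better generalization. The theory in these papers concerns norm growth and stationarity. It does not show that a projected method is faster than its unprojected counterpart.

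A second line of work asks which minimizer is selected after the training loss has become small. With label noise, SGD drifts along the manifold of minimizers and reduces the trace of the Hessian [6, 7, 8]. Wang et al. [9] proved that momentum leaves this limiting motion unchanged once learning rates are matched. Cowsik et al. [10] obtain a speed-up by scaling the momentum with the learning rate, which enlarges the matched learning rate. Li, Wen and Lyu [11] derived the limiting motion for Adam and related methods, where the trace is replaced by a sum of powers of the diagonal Hessian entries. Zhang et al. [12] treat the range $1-\beta_2\asymp\eta^a$ with $1\le a<2$. Normalized models with weight decay are studied in [13, 14].

The approximation theorems in [8, 9, 11, 12] cover $O(\eta^{-2})$ steps as $\eta\to0$, and they do not include the projection. Identifying a convergence exponent requires control over an infinite horizon at a fixed learning rate. We obtain such control.

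The proof uses the limit map of [15, 8], in the preconditioned form of [11], and the standard auxiliary sequence for momentum (see [9]). Finite time intervals are joined by a pseudo-trajectory argument in the spirit of [16]. It is classical that the constant in a step size $c/t$ affects the exponent of stochastic approximation [17]. Here the squared effective step size plays that role, and its constant is set by the algorithm itself.

The contributions are as follows.

(i) We determine the path and the speed of both methods for all time (Theorem 5). The path is the same. The convergence exponent is independent of $\beta_1$ without projection and proportional to $\kappa$ with it. Below $1/4$, the upper and lower bounds match.

(ii) We prove an exponential separation (Corollary 6). At the same small initial effective step size $\gamma_1$, reaching accuracy $\varepsilon$ takes $\Theta(\gamma_1^{-2}\varepsilon^{-1/\alpha})$ steps without projection. With projection and suitable momentum it takes $\Theta(\gamma_1^{-2}\log(1/\varepsilon))$ steps.

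(iii) We compute the exact test-error exponents for learning a convex mixture of predictors (Section 4).

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean, and powers of vectors are taken entrywise. For $\theta\ne0$ we write $r=\|\theta\|$, $u=\theta/r$ and $\Pi_u=I-uu^\top$. For a positive vector $v$, let $D_v=\operatorname{diag}(v)^{-p}$. The symbols $\partial\psi$ and $\partial^2\psi$ denote derivatives in $\theta$, and $\partial^2\psi[M]=\sum_{i,j}M_{ij}\partial_i\partial_j\psi$. Positive constants $c,C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

### 2.2 Stochastic Optimization, Scale Invariance and Label Noise

**Stochastic Optimization.** The objective is $f(\theta)=\mathbb E f(\theta;\xi)$, where $\xi$ takes finitely many values, each with positive probability. Each $f(\cdot;\xi)$ is $C^\infty$ on an open cone $\Omega\subset\mathbb R^d\setminus\{0\}$. We put
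$$g(\theta;\xi)=\nabla f(\theta;\xi),\qquad H=\nabla^2f,\qquad \Sigma=\mathbb E[gg^\top],\qquad s=\mathbb E[g^2].$$

**Scale Invariance.** Throughout, $f(c\theta;\xi)=f(\theta;\xi)$ for all $c>0$. Hence $g(\theta;\xi)\perp\theta$ and $g(c\theta;\xi)=g(\theta;\xi)/c$.

**Label Noise.** In least squares, suppose each sampled label is perturbed by an independent, symmetric $\pm\sigma$. Then $\Sigma=\sigma^2H$ wherever the model fits the unperturbed labels. Dividing the loss by $\sigma^2$ gives $\Sigma=H$. This only rescales the learning rate and the initial moments, so we use this normalization.

## 3 PadamP with and without Projection

### 3.1 The Algorithms

**Partially Adaptive Updates.** Fix $p\in[0,1/2]$, $\eta>0$, $\beta_1\in[0,1)$ and a switch $\chi\in\{0,1\}$. For independent samples $\xi_t$ and $g_t=g(\theta_t;\xi_t)$, the iteration is
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2,\\
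q_t&=(I-\chi u_tu_t^\top)D_{v_t}m_t, & \theta_{t+1}&=\theta_t-\eta q_t .
\end{aligned}\tag{1}
$$
The numbers $\beta_{2,t}$ are deterministic. We use a positive $v_0$ in place of bias correction.

On a scale-invariant loss, the cosine tests of [4, 5] always trigger the projection. Thus $\chi=1$ gives PadamP, with SGDP at $p=0$ and AdamP at $p=1/2$. The choice $\chi=0$ gives the unprojected method. When $p=0$, all conditions and statements involving $v$ or $\beta_{2,t}$ are to be omitted.

**Effective Step Size and Slow Time.** Define
$$\gamma_t=\eta\,r_t^{2p-2},\qquad \tau_t=\sum_{j<t}\gamma_j^2,\qquad k=\begin{cases}1,&\chi=0,\\ \kappa,&\chi=1.\end{cases}$$
For any $c>0$, the substitution
$$(\theta,m,v,\eta)\mapsto(\theta/c,\;cm,\;c^2v,\;\eta c^{2p-2})\tag{2}$$
maps runs of (1) to runs of (1). It preserves $u_t$ and $\gamma_t$.

The drift along the minimizers will advance by $\gamma_t^2$ per step, so $\tau_t$ measures progress. With projection, $r_t$ never decreases. Any square-summable learning rate schedule would therefore keep $\tau_t$ bounded, which is why we take $\eta$ constant.

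**The Factor $\kappa$ as an Exponent.** The effect is easiest to see in a direction that receives no gradient. An example is a weight direction of a batch-normalized unit that is orthogonal to all training inputs.

**Lemma 1.** *Let $p=0$ and $m_0=0$, with $\eta$ and $\beta_1$ arbitrary. Let $e$ be orthogonal to every $g_t$, with $\langle e,\theta_1\rangle\ne0$. Without projection, $\langle e,u_t\rangle=\langle e,\theta_1\rangle/r_t$. With projection, if $r_t\to\infty$ and $r_{t+1}/r_t\to1$, then*
$$|\langle e,u_t\rangle|=r_t^{-\kappa+o(1)}.$$

The main theorem shows that the same factor governs motion along a general manifold of minimizers.

### 3.2 Assumptions and Convergence Analysis

**Assumption 2.** $\Gamma$ is a connected, embedded $C^\infty$ submanifold of the unit sphere that consists of local minimizers of $f$. For $u\in\Gamma$, we have $H(u)\neq0$ and $\ker H(u)=T_u\Gamma\oplus\mathbb Ru$.

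**Assumption 3.** $\Sigma=H$ on $\Gamma$. If $p>0$, the diagonal entries of $H$ are positive on $\Gamma$.

Let $\mathcal M=\{cu:c>0,\ u\in\Gamma\}$. At a point of $\mathcal M$, put $D=\operatorname{diag}(H_{11},\dots,H_{dd})^{-p}$, with $D=I$ if $p=0$. Let $Q$ be the projection onto $\ker H$ along $\operatorname{range}(DH)$. These spaces are complementary because $HDHx=0$ implies $Hx=0$. Define
$$R_p=\frac1{1-p}\sum_iH_{ii}^{1-p},\qquad b=-\frac14QD\nabla R_p .$$
For $u\in\Gamma$, set
$$a(u)=\Pi_ub(u),\qquad \rho_0(u)=\langle u,b(u)\rangle,\qquad \rho_1(u)=\tfrac12\operatorname{tr}(\Pi_uDHD\Pi_u).$$
The field $a$ is tangent to $\Gamma$. Let $\varphi_\tau$ be its flow.

**Assumption 4.** $u^*$ is a zero of $a$. The Jacobian of $a$ at $u^*$ is diagonalizable over $\mathbb C$, and the largest real part of its eigenvalues is $-\mu<0$.

For $p=0$ we have $a=-\frac14\nabla_\Gamma\operatorname{tr}H$. Assumption 4 then says that $u^*$ is a nondegenerate local minimum of the sharpness $\operatorname{tr}H$ on $\Gamma$.

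Let $\mathcal B\subset\Gamma$ be the basin of attraction of $u^*$. Call $x\in\mathcal B$ *generic* if $\inf_{\tau\ge0}e^{\mu\tau}\|\varphi_\tau(x)-u^*\|>0$. This excludes only the strong stable manifold of $u^*$, which has measure zero in $\Gamma$. The exponent of interest is
$$\lambda_\chi=(4-4p)\rho_\chi(u^*),\qquad \alpha=\frac{k\mu}{\lambda_\chi}.\tag{3}$$
Lemma 10 shows that $\lambda_0,\lambda_1>0$. The numbers $\mu,\lambda_0,\lambda_1$ depend only on the loss, $u^*$ and $p$. We abbreviate $\lambda=\lambda_\chi$. For $p=0$,
$$\lambda_0=\lambda_1=2\operatorname{tr}H(u^*),\qquad \alpha=\frac k8\,\lambda_{\min}\big(\nabla_\Gamma^2\log\operatorname{tr}H(u^*)\big).\tag{4}$$

Finally, let $\Phi(\theta,v)$ be the limit of the solution of $\dot x=-D_v\nabla f(x)$ started at $\theta$, and put $\hat\Phi=\Phi/\|\Phi\|$. These maps are defined near $\mathcal M$, and $\hat\Phi(u,v)=u$ for $u\in\Gamma$.

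**Theorem 5.** *Let Assumptions 2–4 hold. Fix $\delta\in(0,1/4)$, $A\ge1$ and a compact set $B\subset\mathcal B$. There are $\iota,\delta_0,\bar\gamma>0$ with the following property. Suppose*
$$\operatorname{dist}(u_1,B)\le\delta_0,\qquad r_1\|m_0\|\le A,\qquad \gamma_1\le\bar\gamma,\qquad \kappa\le\gamma_1^{-\iota}.$$
*If $p>0$, suppose also that $r_1^2v_0\in[1/A,A]^d$ and*
$$\gamma_1^{\iota}\le(1-\beta_{2,t})(t+\gamma_1^{-2})^{3/4}\le\gamma_1^{-\iota}\qquad\text{for all }t.\tag{5}$$
*Put $U(\tau)=\varphi_\tau(\hat\Phi(u_1,v_0))$ and $\nu=\min\{\mu,(\frac14-\delta)\lambda/k\}$. With probability at least $1-\gamma_1$, the iterates stay in $\Omega$ and the following statements hold.*

*(i) For all $t\ge1$,*
$$\gamma_t\asymp\gamma_1e^{-\lambda\tau_t/(2k)},\qquad t-1\asymp\gamma_1^{-2}\,k\,\big(e^{\lambda\tau_t/k}-1\big).$$

*(ii) For all $t\ge\gamma_1^{-3/2}$, and for all $t\geq1$ if $u_1\in\Gamma$,*
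$$\operatorname{dist}(u_t,\Gamma)\le C\gamma_t^{1/2-\delta},\qquad \|u_t-U(\tau_t)\|\le C\gamma_1^{1/2-\delta}e^{-\nu\tau_t}.$$

*(iii) As $t\to\infty$, $\|u_t-u^*\|=O(t^{-\min\{\alpha,1/4-\delta\}})$. If $\alpha\le\frac14-\delta$, the point $U(0)$ is generic, and $\gamma_1$ is below a threshold depending also on $U(0)$, then*
$$\|u_t-u^*\|=\Theta(t^{-\alpha}).$$

*The constants in (i) and (ii) do not depend on $t$, $\eta$, $\beta_1$ or $(\beta_{2,t})$.*

The curve $U$ is the same for both methods, and (ii) bounds the excess training loss of both by $O(t^{-1/2+\delta})$. They differ in how fast they move along $U$. Projection multiplies $\alpha$ by $\kappa\lambda_0/\lambda_1$, which is exactly $\kappa$ for $p=0$.

Condition (5) is an increasing schedule of the type used in Adafactor [18]. The constant choice $1-\beta_2=\gamma_1^{3/2}$ satisfies it for $t\le\gamma_1^{-2-\iota}$, so (i) and (ii) hold for that choice up to that time.

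**Corollary 6.** *In Theorem 5, let $u_1\in B$ be generic, and let $T_\varepsilon$ be the first $t$ with $\|u_t-u^*\|\le\varepsilon$. If $\varepsilon$ is small and $\gamma_1^{1/2-\delta}\le c\varepsilon$, then with probability at least $1-\gamma_1$,*
$$T_\varepsilon\asymp\gamma_1^{-2}\,k\,(\varepsilon^{-1/\alpha}-1).$$
*In particular,*
$$
T_\varepsilon\asymp\begin{cases}\gamma_1^{-2}\,\varepsilon^{-\lambda_0/\mu}&\text{without projection, for every admissible }\beta_1,\\[2pt] \gamma_1^{-2}\log(1/\varepsilon)&\text{with projection, if }\log(1/\varepsilon)\le\kappa\le\gamma_1^{-\iota}.\end{cases}
$$

For $p=0$, the speed and the upper bound need no restriction on the learning rate.

**Corollary 7.** *Let Assumptions 2–4 hold with $p=0$. Let $m_0=0$, and let $\eta$, $\beta_1$ and $\theta_1$ be arbitrary. Almost surely on the event that the iterates stay in $\Omega$ and $u_t\to u^*$,*
$$\tau_t=\frac{k\log t}{2\operatorname{tr}H(u^*)}+O(1),\qquad \|u_t-u^*\|\le t^{-\min\{\alpha,1/4\}+o(1)}.$$

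All proofs are in the appendices.

## 4 Comparison on a Solvable Problem

Consider learning a convex mixture of $d$ predictors from $n$ examples, with $1\le n\le d-2$. Let $X\in\mathbb R^{n\times d}$ hold the predictions, with rows $x_i$ and columns $X_j$, and let $y$ be the label vector. The mixture weights are $w=\theta^2/\|\theta\|^2$. The sample loss is
$$\tfrac12\big(\langle x_i,w\rangle-y_i-\zeta\big)^2,$$
where $i$ is uniform and $\zeta$ is an independent uniform sign.

Let $\ell_j=\|X_j-y\|^2/n$ be the training error of predictor $j$. Assume that $y$ is not a convex combination of $n$ columns. Assume also that the linear program
$$\ell^*=\min\Big\{\langle\ell,w\rangle:\ Xw=y,\ \sum_jw_j=1,\ w\ge0\Big\}$$
has a unique solution $w^*$. Its support $J$ then has $n+1$ elements. Define $c_0^*$ and $c^*$ by $\ell_j=c_0^*+\langle c^*,X_j\rangle$ for $j\in J$. By uniqueness and nondegeneracy, the reduced costs
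$$\Delta_j=\ell_j-c_0^*-\langle c^*,X_j\rangle,\qquad j\notin J,$$
are positive. Let $\Delta$ be the smallest of them.

If test inputs have identity second moment and labels $\langle x,w^*\rangle$, the test error is $\|w-w^*\|^2$.

**Proposition 8.** *Let $p=0$ and $m_0=0$. Fix $\beta_1$, a small $\delta>0$, and a unit vector $u_1$ with positive entries and $Xu_1^2=y$. For every sufficiently small $\gamma_1$, with probability at least $1-\gamma_1$,*
$$\|w_t-w^*\|^2=\Theta\big(t^{-k\Delta/\ell^*}\big)\qquad\text{if }k\Delta/\ell^*<\tfrac12.$$
*Otherwise the test error is $O(t^{-1/2+\delta})$.*

For instance, take $X=(-1,\,1,\,1.01)$ and $y=0$. Then $w^*=(\frac12,\frac12,0)$, $\ell^*=1$ and $\Delta=0.0201$. Proposition 8 gives the following test errors.

| $\beta_1$ | Without projection | With projection |
|---|---|---|
| $0$ | $\Theta(t^{-0.0201})$ | $\Theta(t^{-0.0201})$ |
| $0.8$ | $\Theta(t^{-0.0201})$ | $\Theta(t^{-0.1809})$ |
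| $0.9$ | $\Theta(t^{-0.0201})$ | $\Theta(t^{-0.3819})$ |

## 5 Conclusion

Without weight decay, norm growth limits progress along the minimizers to a multiple of $\log t$. Momentum alone cannot change this multiple. Momentum combined with projection makes it proportional to $\kappa$, and so changes the convergence exponent. This gives a provable advantage for the projection in SGDP, AdamP and PadamP.

The theorem treats the label-noise covariance and projection of the whole parameter vector. Its lower bounds need a small initial effective step size. For $p>0$, the infinite-horizon statement needs the schedule (5). Layer-wise projection, general gradient noise and constant $\beta_2$ on an infinite horizon are not covered.

## Appendix A. Proofs of the Lemmas

We write $\beta=\beta_1$, $h_t=1-\beta_{2,t}$, $P(\theta)=I-\chi uu^\top$, $P_t=P(\theta_t)$ and $D_t=D_{v_t}$.

**Proof of Lemma 1.** Put $c_t=-\eta\langle\theta_t,m_t\rangle$. We have $g_{t+1}\perp\theta_{t+1}$ and $\langle q_t,m_t\rangle=\|q_t\|^2$. Hence, for both values of $\chi$,
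$$c_1=0,\qquad c_{t+1}=\beta(c_t+\eta^2\|q_t\|^2),\qquad r_{t+1}^2=r_t^2+\eta^2\|q_t\|^2+2(1-\chi)c_t.\tag{6}$$
Since $m_t\perp e$, the number $\langle e,\theta_t\rangle$ is constant when $\chi=0$.

When $\chi=1$, step $t$ multiplies it by $1-x_t$, where $x_t=c_t/r_t^2$. With $z_t=1-r_t^2/r_{t+1}^2$, equation (6) becomes
$$x_{t+1}=\beta x_t+\beta z_t(1-x_t).$$
So $0\le x_t\le\beta$, and $x_t\to0$ because $z_t\to0$. Also $\sum_{j<t}z_j=(2+o(1))\log r_t$. Summing the recursion gives $\sum_{j<t}x_j=(\frac{2\beta}{1-\beta}+o(1))\log r_t$. Thus $|\langle e,\theta_t\rangle|=r_t^{-2\beta/(1-\beta)+o(1)}$, and dividing by $r_t$ finishes the proof. ∎

We use the following known fact [19, 20]. Let $\mathcal N$ be an embedded smooth manifold of zeros of a $C^\infty$ vector field. Suppose that at every point of $\mathcal N$ the Jacobian has $\operatorname{codim}\mathcal N$ eigenvalues with negative real part. Then the initial points whose solutions converge to a point of $\mathcal N$ form an open neighborhood of $\mathcal N$, and the limit is a $C^3$ function on it.

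Apply this to the field $(-D_v\nabla f(\theta),0)$ and $\mathcal N=\mathcal M\times(0,\infty)^d$. The hypothesis holds because $D_vH$ is similar to $D_v^{1/2}HD_v^{1/2}$. So $\Phi$ is $C^3$ jointly in $(\theta,v)$. Rescaling time shows that $\Phi(c\theta,c'v)=c\,\Phi(\theta,v)$ for $c,c'>0$.

Call $\psi$ a *slow coordinate* if it is a component of $\hat\Phi$, or if $\chi=0$ and $\psi=\log\|\Phi\|$. Let $F_\psi$ be the matching component of $a$ in the first case, and $\rho_0$ in the second.

**Lemma 9.** *Every slow coordinate $\psi$ has the following properties.*

*(a) $\partial\psi\,P=\partial\psi$ and $\partial\psi\,D_v\nabla f=0$ on its whole domain.*

*(b) For $\theta\in\mathcal M$, we have $\partial_v\psi=0$, and $\partial\psi\,D_vg(\theta;\xi)=0$ for every $\xi$.*

*(c) For $\theta=ru\in\mathcal M$ and $v=s(\theta)$,*
$$\tfrac12\partial^2\psi[PD_v\Sigma D_vP]=r^{4p-4}F_\psi(u).$$

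**Proof.** (a) If $\chi=1$, then $\psi$ is scale-invariant in $\theta$, so $\partial\psi\,\theta=0$. The second identity holds because $\Phi$ is constant along solutions.

(b) On $\mathcal M$ we have $\Phi(\theta,v)=\theta$, so $\partial_v\psi=0$. Differentiating the second identity in (a) gives $\partial\psi\,D_vH=0$ on $\mathcal M$. For $x\in\ker H$ we have $\mathbb E\langle x,g\rangle^2=x^\top Hx=0$. So every $g(\theta;\xi)$ lies in the range of $H$.

(c) Keep $v$ fixed and write $D=D_v$. Apply $\sum_jD_{jj}\partial_j^2$ to $\partial\psi\,D\nabla f=0$. On $\mathcal M$ this gives
$$2\,\partial^2\psi[DHD]+\partial\psi\,D\sum_jD_{jj}\nabla H_{jj}=0.$$
At $v=s(\theta)$ the sum equals $\nabla R_p$. Also $\partial\psi=\partial\psi\,Q$, because $\partial\psi\,DH=0$. Hence $\frac12\partial^2\psi[DHD]=\partial\psi\,b$. The field $b$ is tangent to $\mathcal M$ and homogeneous of degree $4p-3$, and $\Phi$ is the identity on $\mathcal M$. Therefore $\partial\psi\,b=r^{4p-4}F_\psi(u)$.

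It remains to insert $P$ when $\chi=1$. Differentiating $\partial\psi\,\theta=0$ gives $\partial^2\psi[\theta x^\top]=-\partial\psi\,x$. This vanishes for $x=\theta$ and for $x\in\operatorname{range}(DH)$. Hence $\partial^2\psi[PDHDP]=\partial^2\psi[DHD]$. ∎

**Lemma 10.** *We have $\lambda_0,\lambda_1>0$, and (4) holds for $p=0$. For every compact $K\subset\mathcal B$,*
$$\|\varphi_\tau(x)-\varphi_\tau(x')\|\le Ce^{-\mu\tau}\|x-x'\|\qquad(x,x'\in K,\ \tau\ge0).\tag{7}$$

**Proof.** If $\rho_1(u)=0$, then $\operatorname{range}(DH)\subset\mathbb Ru\subset\ker H$, which forces $H=0$. So $\rho_1>0$.

At $u^*$ we have $b=\rho_0u^*$. Since $Hu^*=0$, we also have $\langle u^*,D^{-1}Qx\rangle=\langle u^*,D^{-1}x\rangle$ for all $x$. The function $R_p$ is homogeneous of degree $2p-2$, so Euler's identity gives
$$\rho_0(u^*)\langle u^*,D^{-1}u^*\rangle=-\tfrac14\langle u^*,\nabla R_p\rangle=\tfrac12\operatorname{tr}(DH)>0.$$
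For $p=0$, both $\rho_0(u^*)$ and $\rho_1(u^*)$ equal $\frac12\operatorname{tr}H(u^*)$, and (4) follows.

For (7), take a chart centered at $u^*$ and a norm in which the linearized flow has norm at most $e^{-\mu\tau}$. On a small ball, the derivative of $\varphi_1$ at $x$ has norm at most $e^{-\mu}(1+C\|x\|)\le e^{-\mu/2}$. The $j$-th image of the ball therefore has radius $O(e^{-\mu j/2})$. By the chain rule, the derivative of $\varphi_n$ on the ball is at most
$$e^{-\mu n}\prod_{j\ge0}(1+Ce^{-\mu j/2})\le Ce^{-\mu n}.$$
The set $K$ enters this ball in bounded time, and the flow is Lipschitz on compact sets over bounded times. ∎

The next lemma controls one unit of slow time. Write $\mathsf d(\theta)=\operatorname{dist}(\theta,\mathcal M)$ and $\mathsf d_t=\mathsf d(\theta_t)$.

**Lemma 11.** *Fix a compact $K\subset\mathcal B$, $A\ge1$ and $\delta\in(0,1/4)$. There are $\iota_0,\delta_0,\bar\gamma,C_0>0$ with the following property. Let $r_1=1$, $\eta=\gamma\le\bar\gamma$, $L=\gamma^{-\iota_0}$ and $N=C_0\gamma^{-2}$. Suppose*
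$$\operatorname{dist}(u_1,K)\le\delta_0,\quad \|m_0\|\le A,\quad v_0\in[1/A,A]^d,\quad \kappa\le L,\quad L^{-1}\le h_t\gamma^{-3/2}\le L\ \ (t\le N).$$
*Put $T=\min\{t:\tau_t\ge1\}$ and $U(\tau)=\varphi_\tau(\hat\Phi(u_1,v_0))$. With probability at least $1-\gamma^2$, we have $c\gamma^{-2}\le T\le N$ and $\tau_T\le2$, and for all $t\le T$,*
$$\|u_t-U(\tau_t)\|\le C\big(\mathsf d_1e^{-c\gamma t}+\gamma^{1/2-\delta}\big),\tag{8}$$
$$\Big|\log r_t-\frac1k\int_0^{\tau_t}\rho_\chi(U(\tau))\,d\tau\Big|\le C\big(\mathsf d_1+\gamma^{1/2-\delta}\big).\tag{9}$$
*On the same event,*
$$r_T\|m_{T-1}\|\le1+\max_\xi\|g(u_T;\xi)\|,\qquad \|r_T^2v_{T-1}-s(u_T)\|\le C\gamma^{1/2-\delta}.\tag{10}$$

**Proof.** *Step 0: localization.* Let $K_1\subset\mathcal B$ be a compact neighborhood of $\varphi_{[0,2]}(K)$. Put $M=2+2\max_{K_1}(|\rho_0|+\rho_1)$, and define
$$\mathcal R=\{\theta:\ |\log r|\le M,\ \operatorname{dist}(u,K_1)\le\delta_1\},\qquad V=[1/A_1,A_1]^d.$$
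Choose $\delta_1$ small and $A_1\ge2A$ so that $s_i\ge2/A_1$ and $g_i^2\le A_1/2$ on $\mathcal R$. Then shrink $\delta_1$ so that $\Phi$ is $C^3$ on a neighborhood of $\mathcal R\times V$. By Assumption 2 we may also assume that, near $\mathcal R$,
$$f-f^*\asymp\mathsf d^2\asymp\|\nabla f\|^2,$$
where $f^*$ is the value of $f$ on $\Gamma$. The functions that vanish in Lemma 9(b) are $O(\mathsf d)$ there.

Let $S$ be the first $t$ with $(\theta_t,v_{t-1})\notin\mathcal R\times V$ or $\tau_t\ge1$. For $t<S$ we have $\gamma_t\asymp\gamma$ and $\|g_t\|,\|m_t\|\le C$. Hence $S\le N$ for a suitable $C_0$, and $\tau_S\le2$. All one-step estimates below are for $t<S$. For small $\gamma$, the points at which we expand stay in a fixed compact neighborhood of $\mathcal R\times V$.

Write $O_L(X)$ for a quantity bounded by $CL^{C'}X$, where $C'$ is an absolute constant. Only finitely many such bounds occur. We choose $\iota_0$ so small that $L^{C'}\le\gamma^{-\delta}$ in all of them.

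Let $\mathbb E_t$ denote expectation given $\xi_1,\dots,\xi_{t-1}$. By the Azuma–Hoeffding inequality, a sum of martingale differences with deterministic bounds $c_j$ is at most $L(\sum_jc_j^2)^{1/2}$ in absolute value, except with probability $2e^{-L^2/2}$. We apply this to $O(N)$ sums, with each term multiplied by the predictable indicator of $\{j<S\}$. For small $\gamma$ the total failure probability is below $\gamma^2$. We work on the complementary event.

*Step 1: removing the momentum.* Let $\omega=\beta/(1-\beta)\le L$, and define the predictable sequence
$$\tilde\theta_t=\theta_t-\gamma\omega P_tD_{t-1}m_{t-1}=\theta_t+O_L(\gamma).$$
We have $(1+\omega)m_t-\omega m_{t-1}=g_t$ and $D_t-D_{t-1}=O_L(\gamma^{3/2})$. Therefore
$$\tilde\theta_{t+1}-\tilde\theta_t=-\gamma P_tD_{t-1}g_t-\gamma\omega(P_{t+1}-P_t)D_tm_t+O_L(\gamma^{5/2}).\tag{11}$$
The second term is $O_L(\gamma^2)$. Since $\|\theta_t-\theta_j\|\le C\gamma(t-j)$, we also have
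$$m_t=\beta^tm_0+(1-\beta)\sum_{j=1}^t\beta^{t-j}g(\theta_t;\xi_j)+O_L(\gamma).\tag{12}$$

*Step 2: distance to the minimizers.* Put $W_t=f(\tilde\theta_t)-f^*$. By (11) and $P\nabla f=\nabla f$,
$$W_{t+1}=W_t-\gamma\langle\nabla f(\tilde\theta_t),D_{t-1}g(\tilde\theta_t;\xi_t)\rangle+O_L(\gamma^2)\le(1-2c\gamma)W_t+\gamma\zeta_t+\Lambda\gamma^2.$$
Here $\mathbb E_t\zeta_t=0$ and $|\zeta_t|\le C\sqrt{W_t}$, and $\Lambda=O_L(1)$ is a deterministic number with $\Lambda\ge1$.

Set $Y_t=(W_t+\Lambda\gamma)^{1/2}$. Concavity gives $Y_{t+1}\le Y_t+(W_{t+1}-W_t)/(2Y_t)$. Also $W_t/Y_t\ge Y_t-\sqrt{\Lambda\gamma}$. Hence
$$Y_{t+1}\le(1-c\gamma)Y_t+\gamma\frac{\zeta_t}{2Y_t}+C\gamma\sqrt{\Lambda\gamma}.$$
The martingale differences $\zeta_t/Y_t$ are bounded. Unrolling the recursion and applying Azuma–Hoeffding for each $t$ gives
$$\mathsf d_t\le\bar{\mathsf d}_t:=C\mathsf d_1e^{-c\gamma t}+CL^{C'}\gamma^{1/2}\qquad(t\le S).\tag{13}$$
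The sequence $\bar{\mathsf d}_t$ is deterministic, we may take $\bar{\mathsf d}_t\ge\gamma^{1/2}$, and
$$\sum_{t\le N}\bar{\mathsf d}_t=O_L(\gamma^{-3/2}),\qquad \sum_{t\le N}\bar{\mathsf d}_t^{\,2}=O_L(\gamma^{-1}).\tag{14}$$

*Step 3: increments of a slow coordinate.* Put
$$\psi_t=\psi(\tilde\theta_t,v_{t-1}),\qquad z_t=\hat\Phi(\tilde\theta_t,v_{t-1}),\qquad e_t=\|v_{t-1}-s(\theta_t)\|,$$
with $e_t=0$ if $p=0$. Taylor's formula and (11) give $\psi_{t+1}-\psi_t=I_1+I_2+I_3+I_4+O_L(\gamma^{5/2})$, where
$$
\begin{aligned}
I_1&=-\gamma\,\partial\psi(\tilde\theta_t,v_{t-1})P_tD_{t-1}g_t, & I_2&=-\gamma\omega\,\partial\psi\,(P_{t+1}-P_t)D_tm_t,\\
I_3&=\tfrac12\gamma^2\,\partial^2\psi[P_tD_{t-1}g_tg_t^\top D_{t-1}P_t], & I_4&=h_t\,\partial_v\psi\,(g_t^2-v_{t-1}).
\end{aligned}
$$
Derivatives without arguments are evaluated at $(\theta_t,v_{t-1})$. We treat the four terms in turn.

By Lemma 9(a,b), $I_1=O_L(\gamma(\mathsf d_t+\gamma))$. By Lemma 9(a),
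$$\mathbb E_tI_1=-\gamma\big(\partial\psi(\tilde\theta_t,v_{t-1})-\partial\psi\big)P_tD_{t-1}\nabla f(\theta_t)=O_L(\gamma^2\mathsf d_t).$$

The term $I_2$ vanishes if $\chi=0$. If $\chi=1$, then $\partial\psi\,u_t=0$ and $\partial\psi\,u_{t+1}=-\gamma\,\partial\psi\,D_tm_t/r_{t+1}$. By (12) and Lemma 9(b),
$$I_2=-\frac{\gamma^2\omega}{r_{t+1}}\langle u_{t+1},D_tm_t\rangle\,\partial\psi\,D_tm_t=O_L\big(\gamma^2(\beta^t+\mathsf d_t+\gamma)\big).$$

We have $I_3=O(\gamma^2)$. The point $\theta'=\Phi(\tilde\theta_t,v_{t-1})\in\mathcal M$ is within $O_L(\mathsf d_t+\gamma)$ of $\theta_t$. Comparing with $(\theta',s(\theta'))$ and using Lemma 9(c) gives
$$\mathbb E_tI_3=\gamma_t^2F_\psi(z_t)+O_L\big(\gamma^2(\mathsf d_t+e_t+\gamma)\big).$$

By Lemma 9(b), $I_4=O_L(\gamma^{3/2}\mathsf d_t)$ and $\mathbb E_tI_4=O_L(\gamma^{3/2}\mathsf d_te_t)$.

On the predictable event $\{\mathsf d_t\le\bar{\mathsf d}_t\}$, these bounds give
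$$\psi_{t+1}-\psi_t=\gamma_t^2F_\psi(z_t)+\zeta'_t+O_L\big(\gamma^2(\beta^t+\bar{\mathsf d}_t)+\gamma^{3/2}\bar{\mathsf d}_te_t\big),\tag{15}$$
where $\mathbb E_t\zeta'_t=0$ and $\zeta'_t=O_L(\gamma\bar{\mathsf d}_t)$. Insert the indicator of that event and apply Azuma–Hoeffding. By (13) and (14), all partial sums of $\zeta'_t$ before $S$ are $O_L(\gamma^{1/2})$.

*Step 4: the second moment.* Write $v_t=\pi_{0t}v_0+\sum_{j=1}^t\pi_{jt}g_j^2$. The weights are deterministic, nonnegative and sum to one. They satisfy $\sum_{j\ge1}\pi_{jt}^2\le L\gamma^{3/2}$. Hence
$$v_t=\pi_{0t}v_0+\sum_{j=1}^t\pi_{jt}s(\theta_j)+O_L(\gamma^{3/4}).\tag{16}$$
By the choice of $A_1$, this gives $v_t\in V$ for every $t<S$.

Let $n=\lceil L^2\gamma^{-3/2}\rceil$. The indices $j\le t-n$ carry total weight at most $e^{-L}$. For $j\ge n$ we have $\bar{\mathsf d}_j=O_L(\gamma^{1/2})$.

First use (15) with only the crude bound $e_j\le C$. It shows that each slow coordinate changes by $O_L(\gamma^{1/2})$ over any $n$ consecutive steps after time $n$. If $\chi=1$, the same holds for the radius, because $0\le r_{j+1}^2-r_j^2\le C\gamma^2$. With (13), it follows that $\theta_j$ changes by $O_L(\gamma^{1/2})$ over such a window. Now (16) yields
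$$e_t=O_L(\gamma^{1/2})\qquad(2n<t\le S).\tag{17}$$

We also have $\sum_{t\le2n}\bar{\mathsf d}_t=O_L(\gamma^{-1})$. Summing (15) with (14) and (17) therefore gives
$$\psi_t=\psi_1+\sum_{j<t}\gamma_j^2F_\psi(z_j)+O_L(\gamma^{1/2})\qquad(t\le S).\tag{18}$$

*Step 5: the radius under projection.* Let $\chi=1$. Put $G_t=D_{t-1}P_tD_{t-1}/(2r_t^2)$ and $E_t=\langle m_t,G_tm_t\rangle$. Since $q_t\perp\theta_t$,
$$\log r_{t+1}-\log r_t=\gamma^2E_t+O_L(\gamma^3).$$
The matrix $G_t$ is predictable, and $G_t-G_{t-1}=O_L(\gamma)$. Expanding $m_t$ gives, for $t\ge2$,
$$\mathbb E_tE_t=\beta^2E_{t-1}+(1-\beta)^2\operatorname{tr}(G_t\Sigma(\theta_t))+O_L(\gamma+\mathsf d_t).$$
The $E_t$ are bounded. Summing and using Azuma–Hoeffding and (14), we get
$$(1-\beta^2)\sum_{j<t}E_j=(1-\beta)^2\sum_{j<t}\operatorname{tr}(G_j\Sigma(\theta_j))+O_L(\gamma^{-3/2}).$$
Here $(1-\beta)^2/(1-\beta^2)=1/\kappa$ and $1/(1-\beta^2)\le L$. By homogeneity,
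$$\operatorname{tr}(G_j\Sigma(\theta_j))=r_j^{4p-4}\rho_1(z_j)+O_L(\bar{\mathsf d}_j+e_j),$$
and $\sum_je_j=O_L(\gamma^{-3/2})$ by (17). Thus
$$\log r_t=\frac1\kappa\sum_{j<t}\gamma_j^2\rho_1(z_j)+O_L(\gamma^{1/2})\qquad(t\le S).\tag{19}$$

*Step 6: conclusion.* Applied to the components of $\hat\Phi$, equation (18) reads
$$z_t=U(0)+\sum_{j<t}\gamma_j^2a(z_j)+O_L(\gamma^{1/2}).$$
The points $U(\tau_t)$ satisfy the same relation with error $O(\gamma^2)$. All these points lie in a fixed compact subset of $\Gamma$, on which $a$ is Lipschitz. The discrete Gronwall inequality gives $z_t=U(\tau_t)+O_L(\gamma^{1/2})$.

We have $\|\Phi(\tilde\theta_t,v_{t-1})-\theta_t\|\le C\mathsf d_t+O_L(\gamma)$. With (13), this proves (8) for $t\le S$. Estimate (9) follows from (18) with $\psi=\log\|\Phi\|$ if $\chi=0$, and from (19) if $\chi=1$.

For small $\delta_0$ we have $U([0,2])\subset K_1$. For small $\delta_0$ and $\bar\gamma$, estimates (8) and (9) then give $\theta_S\in\mathcal R$. Step 4 gives $v_{S-1}\in V$. Hence $S=T$, and $T\ge c\gamma^{-2}>2n$. Finally, (10) follows from (12), (17) and homogeneity, because $\beta^{T-1}\le e^{-(T-1)/L}$. ∎

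## Appendix B. Proof of Theorem 5

Let $B'\subset\mathcal B$ be a compact neighborhood of $B$. By (7), its forward orbit has compact closure in $\mathcal B$. Let $K\subset\mathcal B$ be a compact neighborhood of that closure. Enlarge $A$ so that $1+\|g\|\le A$ and $2/A\le s_i\le A/2$ near $K$.

Take the constants of Lemma 11 for $K$, $A$ and $\delta$. Shrink $\delta_0$ so that $U(0)\in B'$, and set $\iota=\min\{\iota_0/3,1/8\}$.

Define stopping times by $t_0=1$ and $t_{j+1}=\min\{t:\tau_t\ge\tau_{t_j}+1\}$. Put
$$\sigma_j=\tau_{t_j},\qquad x_j=\hat\Phi(\theta_{t_j},v_{t_j-1}),\qquad \epsilon_j=\gamma_{t_j}^{1/2-\delta},\qquad \nu'=\Big(\frac14-\frac\delta2\Big)\frac\lambda k .$$
At time $t_j$, rescale by (2) so that the radius is one. Say that block $j$ *succeeds* if the conclusions of Lemma 11 hold for this rescaled run.

**Induction.** We claim that if blocks $0,\dots,j-1$ succeed, then $x_0,\dots,x_j\in K$, block $j$ satisfies the hypotheses of Lemma 11, and
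$$\Big|\log\frac{\gamma_t}{\gamma_1}+\frac{\lambda\tau_t}{2k}\Big|\le C_1\qquad(t\le t_j).\tag{20}$$
The constant $C_1$ is fixed below, and $\bar\gamma$ is chosen after it. The claim holds for $j=0$. Assume it for $j$, and suppose that block $j$ also succeeds.

Since $\sigma_i\ge i$, estimate (20) gives
$$\epsilon_i\le e^{C_1}\gamma_1^{1/2-\delta}e^{-\nu'\sigma_i}\quad(i\le j),\qquad \sum_{i\le j}\epsilon_i\le Ce^{C_1}k\gamma_1^{1/2-\delta}\le Ce^{C_1}\gamma_1^{1/8}.\tag{21}$$
The sum is therefore as small as we wish, uniformly in $j$.

*The direction.* At the end of each block, (8) and the Lipschitz continuity of $\hat\Phi$ give
$$\|x_{i+1}-\varphi_{\sigma_{i+1}-\sigma_i}(x_i)\|+\|u_{t_{i+1}}-x_{i+1}\|\le C\epsilon_i.\tag{22}$$
The points $x_{i+1}$ and $\varphi_{\sigma_{i+1}-\sigma_i}(x_i)$ lie in a fixed compact subset of $\mathcal B$. Telescoping $\varphi_{\sigma_l-\sigma_i}(x_i)$ over $i$ and applying (7), we obtain
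$$\|x_l-U(\sigma_l)\|\le C\sum_{i<l}e^{-\mu(\sigma_l-\sigma_i)}\epsilon_i\qquad(l\le j+1).\tag{23}$$
In particular $x_{j+1}\in K$. The sum of the left side over $l$ is at most $C\sum_{i\le j}\epsilon_i$.

*The radius.* Add the estimates (9) over the blocks. The initial distance is at most $\delta_0$ in block $0$ and at most $C\epsilon_{i-1}$ in block $i\ge1$. By (23), replacing the flow from $x_i$ by $U$ costs at most $C\sum_i\epsilon_i$ in total. By (7),
$$\int_0^\infty|\rho_\chi(U(\tau))-\rho_\chi(u^*)|\,d\tau\le C.$$
Hence, for $t\le t_{j+1}$,
$$\Big|\log\frac{r_t}{r_1}-\frac{\rho_\chi(u^*)\tau_t}{k}\Big|\le C_2\Big(1+\sum_{i\le j}\epsilon_i\Big)\le2C_2,$$
where $C_2$ does not depend on $C_1$. Multiplying by $2-2p$ proves (20) up to $t_{j+1}$, with $C_1=4C_2$.

*The number of steps.* For $t\le t_{j+1}$, estimate (20) gives
$$t-1=\sum_{l<t}\gamma_l^{-2}(\tau_{l+1}-\tau_l)\asymp\gamma_1^{-2}\int_0^{\tau_t}e^{\lambda\tau/k}\,d\tau\asymp\gamma_1^{-2}k\big(e^{\lambda\tau_t/k}-1\big).\tag{24}$$

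*The next block.* Put $\gamma=\gamma_{t_{j+1}}$, so that $\gamma\le C\gamma_1$. By (20) and (24),
$$c\le(t+\gamma_1^{-2})\gamma^2\le Ck$$
holds at $t=t_{j+1}$. It therefore holds during the next $C_0\gamma^{-2}$ steps as well. During those steps, (5) gives
$$c\gamma_1^{2\iota}\le h_t\gamma^{-3/2}\le C\gamma_1^{-\iota}.$$
Since $\gamma^{-\iota_0}\ge c\gamma_1^{-3\iota}$, the conditions of Lemma 11 on $h_t$ and $\kappa$ hold for small $\bar\gamma$. The conditions on the direction and the two moments follow from (22), (10) and the choice of $A$. This completes the induction.

**Probability.** If the earlier blocks succeed, block $j$ fails with conditional probability at most $\gamma_{t_j}^2\le C\gamma_1^2e^{-\lambda j/k}$. The sum over $j$ is at most $Ck\gamma_1^2\le\gamma_1$. From now on, all blocks succeed.

**Part (i)** is (20) and (24).

**Part (ii).** Let $t_j\le t\le t_{j+1}$. By (8), (22) and $\epsilon_{j-1}\asymp\epsilon_j$,
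$$\|u_t-\varphi_{\tau_t-\sigma_j}(x_j)\|\le C\epsilon_j.$$
For $j=0$ this uses $t\ge\gamma_1^{-3/2}$ or $u_1\in\Gamma$. The bound on $\operatorname{dist}(u_t,\Gamma)$ follows, because $\gamma_t\asymp\gamma_{t_j}$. By (7), (21) and (23),
$$\|u_t-U(\tau_t)\|\le C\gamma_1^{1/2-\delta}e^{-\nu\sigma_j}\sum_{i\le j}e^{-(\mu-\nu)(\sigma_j-\sigma_i)-(\nu'-\nu)\sigma_i}.$$
Both $\mu-\nu$ and $\nu'-\nu$ are nonnegative. If $\lambda/k\le2\mu$, then $\mu-\nu\ge\mu/2$. Otherwise $\nu'-\nu\ge\delta\lambda/(2k)\ge\delta\mu$. In both cases the sum is bounded uniformly in $j$ and $k$. Since $\tau_t\le\sigma_j+2$, part (ii) follows.

**Part (iii).** By (i), $e^{\lambda\tau_t/k}=\Theta(t)$ as $t\to\infty$. By (ii) and (7), $\|u_t-u^*\|\le Ce^{-\nu\tau_t}$. This is the upper bound, since $k\nu/\lambda=\min\{\alpha,\frac14-\delta\}$.

If $\alpha\le\frac14-\delta$, then $\nu=\mu$. For generic $U(0)$ we have $\|U(\tau)-u^*\|\ge c_0e^{-\mu\tau}$ with some $c_0>0$. Once $C\gamma_1^{1/2-\delta}\le c_0/2$, part (ii) gives $\|u_t-u^*\|\ge\frac12c_0e^{-\mu\tau_t}$ for all large $t$. This is the matching lower bound. ∎

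## Appendix C. Proofs of the Corollaries and Proposition 8

**Proof of Corollary 6.** Since $u_1$ is generic, $\|U(\tau)-u^*\|\asymp e^{-\mu\tau}$. For small $c$, Theorem 5(ii) gives $\|u_t-U(\tau_t)\|\le\varepsilon/2$ for all $t$. The increments of $\tau_t$ are bounded, so
$$\tau_{T_\varepsilon}=\mu^{-1}\log(1/\varepsilon)+O(1).$$
A bounded change in a large upper limit changes the integral in (24) by a bounded factor, uniformly in $k\ge1$. This gives the general formula. If $k\ge\log(1/\varepsilon)$, then $k(\varepsilon^{-\lambda/(k\mu)}-1)\asymp\log(1/\varepsilon)$. ∎

**Proof of Corollary 7.** Work on the stated event. By (6), $r_{t+1}^2\ge r_t^2+\eta^2\|q_t\|^2$. Since $u_t$ converges, $g_t$ and $m_t$ are bounded.

Suppose that $r_t$ is bounded. Then $q_t\to0$, and
$$(1-\beta)g_t=P_t(m_t-\beta m_{t-1})=q_t-\beta q_{t-1}+o(1)\to0.$$
But $\Sigma(u^*)\ne0$, so some value of $\xi$ has $g(u^*;\xi)\ne0$. Almost surely that value is drawn infinitely often, which is a contradiction. Hence $r_t\to\infty$ and $r_{t+1}/r_t\to1$. The momentum recursion then gives
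$$\limsup_t r_t\|m_{t-1}\|\le\max_\xi\|g(u^*;\xi)\|.$$

Take $B=\{u^*\}$ and $A=1+\max_\xi\|g(u^*;\xi)\|$. For large $n$, stop at the first $t$ with $\|u_t-u^*\|\le\delta_0$, $r_t\|m_{t-1}\|\le A$ and $\gamma_t\le1/n$. This time is almost surely finite on the event. Theorem 5 applies to the run restarted there, and its conclusions fail with probability at most $1/n$. Now let $n\to\infty$, and then let $\delta\to0$ along a sequence. ∎

**Proof of Proposition 8.** At a unit vector $u$ with $Xw=y$, the gradient of $\langle x_i,w\rangle$ has entries $2u_j(x_{ij}-y_i)$. These $n$ gradients are linearly independent. Otherwise the columns in the support of $w$ would lie in a hyperplane through $y$. Carathéodory's theorem would then express $y$ as a convex combination of $n$ columns.

So Assumptions 2 and 3 hold for the component $\Gamma$ of $\{u:\|u\|=1,\ Xu^2=y\}$ that contains the nonnegative solutions. Summing the squared entries of the gradients gives $\operatorname{tr}H=4\langle\ell,w\rangle$ on $\Gamma$. The flow is therefore
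$$\dot U_j=-2U_j\big(\ell_j-c_0(U)-\langle c(U),X_j\rangle\big),\tag{25}$$
with smooth Lagrange multipliers $c_0$ and $c$. Positive coordinates stay positive. For $w=U^2$, the identities $\sum_j\dot w_j=0$ and $Xw=Xw^*=y$ give
$$\frac{d}{d\tau}\sum_jw_j^*\log w_j=4\big(\langle\ell,w\rangle-\ell^*\big).$$
The sum on the left is at most zero, and $\langle\ell,w\rangle$ is nonincreasing. Hence $\langle\ell,w\rangle\to\ell^*$, and $U\to u^*=\sqrt{w^*}$.

Near $u^*$, the entries $u_j$ with $j\notin J$ are coordinates on $\Gamma$. At $u^*$ the multipliers equal $(c_0^*,c^*)$. By (25), the Jacobian in these coordinates is diagonal with entries $-2\Delta_j$. So Assumption 4 holds with $\mu=2\Delta$. Integrating (25) and using (7) gives $U_j(\tau)\asymp e^{-2\Delta_j\tau}$, so $u_1$ is generic. By (4), $\lambda=8\ell^*$ and $\alpha=k\Delta/(4\ell^*)$.

For a unit vector $u$ near $u^*$, put $Z=\sum_{j\notin J}u_j^2$. The columns $(1,X_j)$ with $j\in J$ form an invertible matrix. Hence
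$$cZ\le\|w-w^*\|\le C\big(Z+\operatorname{dist}(u,\Gamma)\big),\qquad Z\le\|u-u^*\|^2\le Z+C\|w-w^*\|^2.$$
Theorem 5 gives $\operatorname{dist}(u_t,\Gamma)=O(t^{-1/4+\delta/2})$.

If $\alpha<1/8$, decrease $\delta$ so that this distance is $o(t^{-2\alpha})$ and $\alpha\le\frac14-\delta$. Theorem 5(iii) then gives $\|w_t-w^*\|=\Theta(t^{-2\alpha})$. If $\alpha\ge1/8$ and $\delta\le1/8$, it gives $\|w_t-w^*\|=O(t^{-1/4+\delta/2})$. Squaring proves both claims. ∎
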